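\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\one{{\bf 1}}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.} }

\begin{document}
\title{\bf Optimal Control of Planar Moving Sets over Long Times:\\
Exact Rounding and the Eradication Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planar set expands with unit speed while a controller removes at most an area $M$ per
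unit time, in order to minimize either its area over an interval $[0,T]$ or the time $T$
needed to eradicate it. For every bounded initial set, with no convexity or regularity
assumption, we prove that every optimal strategy consists exactly of discs (possibly empty)
at all times $t\in[T_*,T]$, where $T_*$ does not depend on $T$. For the minimum time problem,
$T_*=CM$ with a universal constant $C$. In general $T_*/M$ grows exponentially with the ratio
between the initial diameter and $M$, and this growth cannot be avoided. As a consequence, a
single optimization problem on the interval $[0,CM]$ decides among three outcomes:
eradication, containment as a disc of perimeter $M$, and unbounded spreading. We also obtain
a sharp logarithmic upper bound for the eradication time near the critical effort. Finally,
a disconnected example shows that the maximum curvature rule conjectured by Bressan, Chiri
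and Salehi, known to hold for convex sets, fails in general.
\end{abstract}

\section{Introduction}
\label{s:1}

Starting from a controlled reaction-diffusion equation, Bressan, Chiri and Salehi
\cite{BCS1,BCS} proposed to describe a biological invasion by the region
$\Omega(t)\subset\R^2$ that it occupies. In the basic version of their model, which is the
only one considered here, an untreated region grows with unit normal speed, and the
treatment clears at most an area $M$ per unit time. If $\beta$ is the inward normal speed
of the boundary, this means
\bel{eff}
{\cal E}(t)~\doteq~\int_{\partial\Omega(t)}\max\{0,\,1+\beta\}\,d\sigma~\le~M .
\eeq
Let $\Omega_0$ be a bounded measurable set with area $|\Omega_0|>0$. We study the following
problems for motions which start from $\Omega_0$ and satisfy (\ref{eff}).
\begin{itemize}
\item[{\bf (OP)}] {\bf Optimization Problem.} {\it Given $T>0$, $c_1>0$, $c_2\ge0$, minimize}
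$$c_1\int_0^T|\Omega(t)|\,dt+c_2\,|\Omega(T)|.$$
\item[{\bf (TP)}] {\bf Terminal Area Problem.} {\it Given a time $T$ within which $\Omega_0$
cannot be eradicated, minimize $|\Omega(T)|$.}
\item[{\bf (MTP)}] {\bf Minimum Time Problem.} {\it Minimize $T$, subject to
$\Omega(T)=\emptyset$.}
\end{itemize}

\begin{example}{\rm
If the whole effort is applied to a disc, keeping it round, the radius satisfies
\bel{disc}
\dot r~=~1-\frac{R_M}{r}\,,\qquad\qquad R_M~\doteq~\frac{M}{2\pi}\,.
\eeq
The disc of radius $R_M$ is an unstable equilibrium. Smaller discs vanish in finite time,
and larger ones grow without bound.}
\end{example}

In \cite{BCS} it was conjectured that an optimal control acts where the curvature of the
boundary is maximum. Bianchini and Bressan \cite{BB} proved this for convex $\Omega_0$, and
thus solved the problems in that case. For a general initial set, optimal solutions are
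obtained as sets of finite perimeter. The necessary conditions in \cite{BCS,BMS} require much
more regularity, and we are not aware of any published result which determines the shape of
these solutions. Here we determine it exactly, at all large times.
\begin{itemize}
\item[(I)] If $\Omega_0$ lies in a disc of radius $R$, every solution of one of the above
problems is a disc evolving by (\ref{disc}), or is empty, for all $t\in[T_*,T]$. Here
$T_*=R_M\,e^{C_0(1+R/R_M)}$ and $C_0$ is an absolute constant (Theorem~\ref{t:main}).
\item[(II)] For {\bf (MTP)} one can take $T_*=C_0R_M$. Thus, whatever the diameter and the
topology of $\Omega_0$, by time $C_0R_M$ a time optimal strategy has either removed the set
or turned it into a single disc.
\item[(III)] The least area that can be achieved at time $C_0R_M$ determines whether the
invasion can be eradicated, can only be contained, or must spread. In the second case,
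every strategy with bounded area is a disc of radius $R_M$ from that time on
(Theorem~\ref{t:tri}).
\item[(IV)] If $M_*$ is the infimum of the efforts which eradicate $\Omega_0$, then for
$M>M_*$ the minimum time is at most $R_M\bigl(C_0+\ln\frac{M}{M-M_*}\bigr)$. This is sharp up
to the value of $C_0$ (Corollary~\ref{c:log}).
\end{itemize}

\begin{remark}{\rm
The proof does not use a maximum principle. A set grows faster than the disc of equal area,
by an amount at least equal to its isoperimetric deficit. We show that a set with small
deficit $d$ can be steered to a disc at a total extra cost of order $d^{5/4}$. Along an
optimal strategy the remaining extra cost $g$ then satisfies $\dot g\le-c\,g^{4/5}$, and
vanishes in finite time. The competitor must respect (\ref{eff}) at each instant and waste
almost no effort. It is built from homothetic copies of parallel sets.}
\end{remark}

After some preliminaries in Section~\ref{s:2}, this competitor is constructed in
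Section~\ref{s:3}. Section~\ref{s:4} shows that a set with perimeter close to $M$ either is
close to a disc or can be quickly eradicated. In Section~\ref{s:5} a reflection argument
controls the shape of large sets. The main results are proved in Sections~\ref{s:6}
and~\ref{s:7}. Section~\ref{s:8} contains two examples: the exponential growth of $T_*$ in
(I) is necessary, and Conjecture~8.1 of \cite{BCS} fails for a set with five components.

Two questions are left open. Our results do not describe optimal sets before time $T_*$. In
particular, we do not show that a time optimal strategy which ends before $C_0R_M$ passes
through a disc. Moreover, for $M=M_*$ we show that containment is possible, but we do not
decide for which sets eradication is also possible.

For the theory of controlled moving sets and its open problems we refer to the survey
\cite{B}, and to \cite{BMS} for problems with geographical constraints. The passage from the
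convex case to (I) is reminiscent of Grayson's theorem \cite{G} on curve shortening, and (III)
parallels the sharp thresholds known for uncontrolled bistable equations \cite{DM,P,Z}. In the
language of control theory, (I) is an exact turnpike property. Turnpike results for shapes
appear in \cite{LTZ}, and turnpikes reached in finite time in \cite{GSZ}. We do not use the
results of these last six papers.

\section{Preliminaries}
\label{s:2}

Rescaling $t$ and $x$ by the same factor, in all proofs and in Sections~\ref{s:2}--\ref{s:5}
we take $M=2\pi$, so that $R_M=1$, unless several efforts are being compared. By $c,C$ we
denote positive absolute constants, whose value may change from line to line. We write $B_r$
for the open disc of radius $r$ centered at the origin, $E_s$ for the closed
$s$-neighborhood of a compact set $E$, and $P(E)$ for the perimeter \cite{AFP,M}. Moreover,
$$\rho(E)\doteq\sqrt{|E|/\pi}\,,\qquad\qquad p(E)\doteq P(E)/2\pi .$$
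By the isoperimetric inequality $\rho(E)\le p(E)$, with equality only for discs. The empty
set is counted as a disc.

We use the weak formulation of \cite{BCS}, where sets are identified up to measure zero. A
bounded set $\Omega\subset\,]0,T[\,\times\R^2$ of finite perimeter, with inner normal
$(\nu_0,\nu_1,\nu_2)$, determines on $]0,T[\,\times\R^2$ the effort measure
\bel{mu}
\mu_\Omega~\doteq~\bigl(|D_x\one_\Omega|-D_t\one_\Omega\bigr)^+
~=~\Big(\sqrt{\nu_1^2+\nu_2^2}-\nu_0\Big)^+\,{\cal H}^2\llcorner\partial^*\Omega .
\eeq
We call $\Omega$ a {\it strategy} if $\mu_\Omega(I\times\R^2)\le M|I|$ for every interval $I$.
Its sections have one-sided limits in ${\bf L}^1$, and we always take
$\Omega(t)\doteq\Omega(t-)$ for $t>0$. The strategy {\it starts from} $\Omega(0)\doteq\Omega_0$ if
$\Omega(0+)\supseteq\Omega_0$. Since an instantaneous enlargement requires no effort, after
any time $t$ a strategy can be replaced by any other one starting from $\Omega(t)$. A
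strategy on $[0,\infty[$ is a set whose restrictions to bounded intervals are strategies. We
call a strategy {\it optimal} if it solves {\bf (OP)}, {\bf (TP)} or {\bf (MTP)}, and we write
$$A(t)=|\Omega(t)|,\qquad \rho(t)=\rho(\Omega(t)),\qquad p(t)=p(\Omega(t)).$$

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(i)] Every strategy satisfies $dA\ge2\pi(p-1)\,dt$ in the sense of measures, and
$|\Omega(t)\setminus\Omega(t')|\le2\pi(t'-t)$ for $t<t'$.
\item[(ii)] If a motion has outward speed $\le1$, that is $D_t\one_\Omega\le|D_x\one_\Omega|$,
then the projection of $\mu_\Omega$ on the $t$-axis is $2\pi p\,dt-dA$.
\item[(iii)] One has
$\mu_{\Omega\cup\Omega'}+\mu_{\Omega\cap\Omega'}\le\mu_\Omega+\mu_{\Omega'}$. The free
expansion $t\mapsto E_t$ of a compact set requires no effort.
\item[(iv)] Let $\Omega_n$ be strategies starting from $\Omega_0$, with efforts $M_n\to M$ and
with $\Omega_n(t)\subseteq B_{R+t}$. A subsequence converges in ${\bf L}^1$ to a strategy $\Omega$
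with effort $M$, starting from $\Omega_0$, and $|\Omega(t)|\le\liminf|\Omega_n(t)|$ for every $t$.
\end{itemize}
\end{lemma}

\pf The projections of $|D_x\one_\Omega|$ and $D_t\one_\Omega$ on the $t$-axis are
$2\pi p\,dt$ and $dA$, and $(D_t\one_\Omega)^-\le\mu_\Omega$. This gives (i) and (ii). The
inequality in (iii) follows from the description of the reduced boundaries of unions and
intersections \cite[Theorem 16.3]{M}. The free expansion is the epigraph of
${\rm dist}(\cdot,E)$, whose gradient has norm one a.e.\ outside $E$, so that (\ref{mu})
vanishes. In (iv), the bounds in (i) control the total variations of $\one_{\Omega_n}$. The
integrand in (\ref{mu}) is convex, hence the effort on open intervals is lower semicontinuous
\cite[Theorem 2.38]{AFP}. The initial condition and the bound on $|\Omega(t)|$ follow from the
second estimate in (i). \qed

Let $\Omega_0\subseteq B_R$. By (iii), any strategy can be intersected with $B_{R+t}$. By (iv),
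all three problems have solutions, provided in {\bf (MTP)} that eradication is possible. If
$\Omega_0$ is compact, intersecting with its free expansion gives $\Omega(0+)=\Omega_0$. Hence
the optimal solutions of \cite{BCS}, where this equality is imposed, are optimal in our sense.

We extend solutions of
\bel{ode}\dot r~=~1-1/r\eeq
by zero after they vanish. By (ii), concentric discs with radii $r(t)$ form a strategy.
For any strategy, on intervals where $\rho>0$ we define the {\it loss measure}
\bel{loss}
\ell~\doteq~d\rho-\Big(1-\frac1\rho\Big)dt~\ge~\frac{p-\rho}{\rho}\,dt~\ge~0 .
\eeq
If $r$ solves (\ref{ode}), then $d(\rho-r)=\frac{\rho-r}{\rho\,r}\,dt+\ell$. Therefore
$\rho(t)\ge r(t)$ implies $\rho\ge r$ at all later times, and
\bel{gap}
\rho(s)-r(s)~\ge~\rho(t)-r(t)+\ell\bigl([t,s[\bigr)
\eeq
for $s>t$, up to and including the time when $r$ vanishes. Similar isoperimetric comparisons
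are used in \cite[Section 4]{BMS}. In particular, a strategy which eradicates the set has
$\rho<1$ at all times, and $\rho(t)\to\infty$ as soon as $\rho>1$ at some time.

\begin{lemma}\label{l:stay}
Let $\Omega$ be optimal on $[0,T]$. Let $\Omega'$ be a strategy starting from $\Omega_0$, such
that $\Omega'(\tau)$ is a disc for some $\tau\le T$.
\begin{itemize}
\item[(i)] For {\bf (TP)} and {\bf (MTP)}, the radius of this disc is at least $\rho(\tau)$.
\item[(ii)] For all three problems, if $|\Omega'(t)|\le|\Omega(t)|$ on $[0,\tau]$, then
$\Omega(t)$ is a disc for every $t\in\,]\tau,T]$, and its radius solves (\ref{ode}).
\end{itemize}
\end{lemma}

\pf Continue $\Omega'$ after time $\tau$ by concentric discs, with radius $r$ solving
(\ref{ode}). Suppose $r(\tau)<\rho(\tau)$. By (\ref{gap}), either $\rho(T)>r(T)>0$, or $r$
vanishes at a time $s\le T$ where $\rho(s)>0$. Both alternatives are impossible for
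{\bf (TP)} and for {\bf (MTP)}. This proves (i).

In (ii) we have $\rho\ge r$ on $[\tau,T]$. Equality holds on $]\tau,T]$. For {\bf (TP)} and
{\bf (MTP)} this follows from (i), and for {\bf (OP)} from $c_1>0$ and left continuity. By
(\ref{loss}), $p=\rho$ almost everywhere. Hence $\Omega(t)$ is a disc for a.e.\ $t>\tau$, and
by left continuity for all $t>\tau$. \qed

We shall use the following structure theorem \cite[Corollary 1]{ACMM}. For every bounded
$E\subset\R^2$ of finite perimeter there are at most countably many rectifiable Jordan curves
$\Gamma_i,\Lambda_j$, contained in a bounded region, whose lengths add up to $P(E)$ and such
that, up to null sets,
\bel{jordan}
\Big(\bigcup_i{\rm int}\,\Gamma_i\Big)\setminus\Big(\bigcup_j{\rm int}\,\Lambda_j\Big)
~\subseteq~E~\subseteq~\bigcup_i{\rm int}\,\Gamma_i\,.
\eeq
The region ${\rm int}\,\Gamma$ enclosed by a rectifiable Jordan curve has perimeter equal to
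the length of $\Gamma$, and the perimeter of its convex hull is no larger.

\section{Steering a nearly round set to a disc}
\label{s:3}

Given $h>0$, we say that a compact set $E$ is {\it $h$-round} if, after a translation and for
some $r_0>0$,
\bel{round}
B_{r_0}\subseteq E\subseteq\overline B_{r_0+4h}\,,\qquad\qquad
p(E_s)^2-\rho(E_s)^2\le h^2\quad\hbox{for a.e.~}s>0 .
\eeq
In this case all the sets $E_s$ are $h$-round as well.

\begin{lemma}\label{l:round}
Let $E$ be the closed region bounded by a rectifiable Jordan curve, and let
$p(E)^2-\rho(E)^2\le h^2$. Then $E$ is $h$-round, and $|E_s|\le|E|+P(E)s+\pi s^2$.
\end{lemma}

\pf Let $r_0,r_1$ be the inradius and the circumradius of $E$. Bonnesen's inequality for
rectifiable Jordan curves \cite{O} states that $P(E)^2-4\pi|E|\ge\pi^2(r_1-r_0)^2$. Hence
$r_1-r_0\le2h$. Taking the center of an inscribed disc as origin, we get
$E\subseteq\overline B_{2r_1-r_0}\subseteq\overline B_{r_0+4h}$.

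Set $V(s)=|E_s|$, so that $V'(s)=P(E_s)$ for a.e.~$s$. Since $E$ is compact and connected,
$V(s)-\pi s^2$ is concave, by a theorem of Sz.-Nagy \cite{SN}. Therefore $(V')^2-4\pi V$ is
nonincreasing, and it only remains to check that $V'(0+)\le P(E)$. The $s$-neighborhood of
the rectifiable curve $\partial E$ has area $2P(E)s+o(s)$. By the coarea formula and the lower
semicontinuity of the perimeter, its part inside $E$ has area at least $P(E)s-o(s)$. The outer
part thus has area at most $P(E)s+o(s)$. \qed

\begin{proposition}\label{p:round}
There are absolute constants $\ve_0,c,C>0$ with the following property. Let $E$ be $h$-round,
with $\rho\doteq\rho(E)\ge9/10$ and $h\le\ve_0\rho$. Then there exist a strategy
$\widetilde\Omega$ on $[0,\infty[$ with $\widetilde\Omega(0+)=E$, and a nonincreasing function
$\alpha$ with values in $[0,1]$, such that:
\begin{itemize}
\item[(i)] While positive, $\tilde\rho(t)=\rho(\widetilde\Omega(t))$ is locally Lipschitz and
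\bel{tloss}
0~\le~\frac{d\tilde\rho}{dt}-\Big(1-\frac1{\tilde\rho}\Big)~\le~
\frac{\alpha(t)^2h^2}{2\tilde\rho^2}\,.
\eeq
\item[(ii)] $\alpha(t)\le1-\dfrac{c}{1+h}$ for $t\ge12\rho$.
\item[(iii)] If $h\le\ve_0$, there is a time $t_\infty\le\min\{C\rho\sqrt h,\ \rho/10\}$
after which $\alpha=0$ and $\widetilde\Omega(t)$ is a disc.
\end{itemize}
\end{proposition}

\pf We look for a motion of the form
\bel{ansatz}
\widetilde\Omega\bigl(t(s)\bigr)~=~a(s)\,E_s\,,\qquad s\ge0,
\eeq
where $a$ decreases from $1$ and $t$ increases from $0$. We take $\ve_0\le10^{-3}$. The
constants in the estimates below do not depend on $\ve_0$.

\step1 Choose the origin as in (\ref{round}), and set $w=4h$, $q=\rho+s$, $\rho_s=\rho(E_s)$,
$p_s=p(E_s)$. For a.e.~$s$,
\bel{rsps}
0.99\,q~\le~\rho_s~\le~p_s~\le~1.01\,q .
\eeq
For a.e.~$s$ and a.e.~$y\in\partial^*E_s$, the outer normal is $\nu=(y-x)/s$, where $x\in E$
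is the point nearest to $y$. From $|x|^2=|y|^2-2s\,y\cdot\nu+s^2$, together with
$|x|\le r_0+w$ and $|y|\ge r_0+s$, we obtain $y\cdot\nu\ge r_0+s-w(r_0+w)/s$. Moreover,
$|y\cdot\nu-s|=|x\cdot\nu|\le r_0+w$. Define
$$b(s)~\doteq~\max\Big\{r_0+s-\frac{w(r_0+w)}{s}\,,~~s-r_0-w\Big\}-w .$$
Then $-1.01\,q\le b\le q$, and $w\le y\cdot\nu-b\le Chq/s$. By the divergence theorem,
\bel{N}
N(s)~\doteq~\frac1{2\pi}\int_{\partial^*E_s}(y\cdot\nu-b)\,d{\cal H}^1~=~\rho_s^2-b\,p_s\,,
\qquad\qquad w\,p_s\le N\le\frac{Chq^2}{s}\,.
\eeq
We claim that
\bel{den}
a\rho_s\ge\frac34\qquad\Longrightarrow\qquad aN+b\ge\frac q4\,.
\eeq
This is clear if $b\ge q/2$. If $0\le b<q/2$, then (\ref{rsps}) gives $N\ge0.4\,\rho_sq$, hence
$aN\ge0.3\,q$. If $b<0$, then $N\ge\rho_s(\rho_s+|b|)$, hence
$aN+b\ge\frac34\rho_s-\frac14|b|\ge q/4$.

\step2 As long as $a\rho_s\ge3/4$, define $a$ and $t$ by the Carath\'eodory equations
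\bel{at}
a'=-\frac{a}{aN+b}\,,\qquad t'=a+a'b=\frac{a^2N}{aN+b}\,,\qquad a(0)=1,\quad t(0)=0 .
\eeq
The set (\ref{ansatz}) is the image of the epigraph of ${\rm dist}(\cdot,E)$ under the locally
bi-Lipschitz map $(s,y)\mapsto(t(s),a(s)y)$. It thus has locally finite perimeter, and at
a.e.~boundary point its outward normal speed is
$$v~=~\frac{a+a'\,y\cdot\nu}{t'}~=~1-\frac{|a'|}{t'}\,(y\cdot\nu-b)~\le~1 .$$
The corresponding effort is
$$\int_{\partial^*E_s}(1-v)\,a\,d{\cal H}^1~=~\frac{2\pi N\,a\,|a'|}{t'}~=~2\pi .$$
By Lemma~\ref{l:basic}(ii), the radius $\tilde\rho=a\rho_s$ satisfies
$d\tilde\rho/dt=(ap_s-1)/\tilde\rho$. Since $(ap_s)^2-\tilde\rho^2\le a^2h^2$, this gives
(\ref{tloss}) with $\alpha(t(s))=a(s)$. It also gives $-1/3\le d\tilde\rho/dt\le2$. By
(\ref{N})--(\ref{at}),
\bel{tprime}
t'(s)~\le~\min\Big\{6,~\frac{Ch\,\tilde\rho^2}{s^2}\Big\}.
\eeq

\step3 We check that the solution exists for all $s\ge0$. If $\rho\ge1$, then
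$\tilde\rho\ge1$ by (\ref{tloss}), and there is nothing to prove. Next assume $h\le\ve_0$, which
is the case whenever $\rho<1$. As long as $t\le\rho/10$ one has $0.87\le\tilde\rho\le1.2\,\rho$.
Integrating (\ref{tprime}) we find $t(s)\le C\rho\sqrt h$, and this is less than $\rho/10$ if
$\ve_0$ is small. Hence the solution is global and $t_\infty\doteq\lim_{s\to\infty}t(s)$
satisfies the bound in (iii).

Whenever $t_\infty<\infty$, the radius $\tilde\rho$ has a finite limit and
$a=\tilde\rho/\rho_s\to0$. The set $aE_s$ lies between two concentric discs whose radii differ
by $aw$, hence it converges to a disc. After time $t_\infty$ we continue with concentric discs
according to (\ref{ode}), and set $\alpha=0$. This proves (i) and (iii).

\step4 For $s\in[\rho,2\rho]$, by (\ref{N}) one has $aN+b\le C\rho(1+h)$. Hence
$a(2\rho)\le e^{-c/(1+h)}$, while $t(2\rho)\le12\rho$ by (\ref{tprime}). This proves (ii). \qed

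\section{Sets with nearly critical perimeter}
\label{s:4}

All sets in this section are bounded, but the estimates do not depend on their diameters. The
first lemma is a variant of the slicing strategy in \cite[Theorem 3.1]{BMS}.

\begin{lemma}\label{l:sweep}
For any $m>0$, a set $E$ of finite perimeter can be removed in time $|E|/m$, moving through its
subsets, with effort at most $P(E)+m$. In particular, if $p(E)\le1-\eta$ with $\eta>0$, then
$E$ can be eradicated within time $|E|/(2\pi\eta)\le1/(2\eta)$.
\end{lemma}

\pf Take $\Omega(t)=E\cap\{x_1<\xi(t)\}$, with $\xi$ chosen so that the area decreases at rate
$m$. Intersection with a half plane does not increase the perimeter, so that
Lemma~\ref{l:basic}(ii) gives the result. \qed

When a set has several pieces, its perimeter can be lowered by removing the small ones first.

\begin{lemma}\label{l:pieces}
Let $E$ be covered by compact convex sets $K_1,K_2,\dots$ with bounded union. Assume that the
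numbers $p_i=p(K_i)$ are nonincreasing and that, for some $k\ge1$ and $0\le\ve\le1/4$,
$$\sum_ip_i\le1+\ve,\qquad\qquad S\doteq\sum_{i>k}p_i\le\frac34\,.$$
Then, within a time $\tau\le2p_kS$ and through sets of area at most $Cp_1$, one can steer $E$
to $F=\bigcup_{i\le k}(K_i)_\tau$. Moreover,
\bel{pF}
p(F)~\le~1-\frac S2+3\ve .
\eeq
\end{lemma}

\pf The set $\bigcup_{i>k}K_i$ has perimeter at most $2\pi S$ and area at most
$\pi\sum_{i>k}p_i^2\le\pi p_kS$. By Lemma~\ref{l:sweep} it can be removed within time
$\tau=p_kS/(2-2S)$. Meanwhile we let $K_1,\dots,K_k$ expand freely. By
Lemma~\ref{l:basic}(iii) the union of these motions is a strategy. Its area is at most
$\pi\sum_{i\le k}(p_i+\tau)^2+\pi p_kS\le Cp_1$. Since $kp_k\le\sum_{i\le k}p_i\le1-S+\ve$,
$$p(F)~\le~\sum_{i\le k}p_i+k\tau~\le~(1-S+\ve)\Big(1+\frac{S}{2(1-S)}\Big)
~\le~1-\frac S2+3\ve .\eqno{\square}$$

\begin{lemma}\label{l:small}
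If $|E|\le1/200$ and $p(E)\le1+1/50$, then $E$ can be eradicated within time $C|E|$, through sets
of area at most $C|E|$.
\end{lemma}

\pf Consider a square grid with side $\lambda=50|E|\le1/4$. Averaging over translations, we can
place it so that its squares $Q$ satisfy $\sum_QP(E\cap Q)\le P(E)+4|E|/\lambda$. Applying
(\ref{jordan}) to each $E\cap Q$ and taking convex hulls, we cover $E$ with convex sets such that
$p_i\le\lambda$ and $\sum p_i\le1+1/25$. We arrange them by decreasing perimeter.

If $\sum p_i\le7/8$, let $F$ be their union. Otherwise, choose $k$ with $1/2\le S\le3/4$ and
steer $E$ to the set $F$ of Lemma~\ref{l:pieces}. In both cases, within time $C\lambda$ we reach
a set with $p(F)\le7/8$ and $|F|\le C\lambda$. Lemma~\ref{l:sweep} completes the proof. \qed

\begin{proposition}\label{p:dich}
For every $\delta>0$ there exist $\ve,K>0$ such that every bounded set with
$$p(E)\le1+\ve,\qquad\qquad\rho(E)\le1-\delta,$$
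can be eradicated within time $K$.
\end{proposition}

\pf Otherwise there are sets $E^n$, with $p(E^n)\le1+1/n$ and $\rho(E^n)\le1-\delta$, which
cannot be eradicated within time $n$. By Lemma~\ref{l:sweep}, the following holds.
\begin{itemize}
\item[($*$)] No subsequence of the $E^n$ can be steered, in uniformly bounded time, to sets with
$p\le1-\eta$ for a fixed $\eta>0$.
\end{itemize}
Let $K_i^n$ be the convex hulls of the curves $\Gamma_i^n$ in (\ref{jordan}), arranged so that
$p_i^n=p(K_i^n)$ is nonincreasing in $i$.

\step1 We claim that $S_n\doteq\sum_{i\ge2}p_i^n\to0$. Suppose that $S_n\ge\eta$ along a
subsequence, with $0<\eta\le1/4$ and $n\ge4$. If $S_n\le3/4$, take $k=1$. Otherwise
$p_1^n\le1/2$, and there is $k$ such that $1/4\le\sum_{i>k}p_i^n\le3/4$. In both cases
Lemma~\ref{l:pieces} leads, within time $2$, to a set with $p\le1-\eta/2+3/n$. This
contradicts ($*$).

\step2 Using Lemma~\ref{l:pieces} with $k=1$, in a time $\tau_n\to0$ we reach the convex set
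$F^n=(K_1^n)_{\tau_n}$. By (\ref{pF}) and ($*$), $p(F^n)\to1$. We claim that also
$\rho(F^n)\to1$.

If not, along a subsequence $F=F^n$ satisfies $\rho(F)\le1-2\gamma$ and $p\doteq p(F)\ge1/2$,
for a fixed $0<\gamma\le1/4$. Take the origin in $F$ and consider
$$F(t)=a(t)F+\overline B_t\,,\qquad a(t)=1-\frac{(1+\gamma)\,t}{p}>0,\qquad 0\le t\le\gamma .$$
The support function of $F$ is nonnegative, so the outward speed is at most $1$. By Steiner's
formulas, $|F(t)|=a^2|F|+2\pi apt+\pi t^2$ and $P(F(t))=2\pi(ap+t)$. The effort is therefore
$$P(F(t))-\frac d{dt}|F(t)|~=~2\pi(1+\gamma)\Big(\frac{a\,\rho(F)^2}{p}+t\Big)
~\le~2\pi(1+\gamma)(1-\gamma)~<~2\pi .$$
Since $p(F(\gamma))=p-\gamma^2$, this contradicts ($*$).

\step3 Thus $p(K_1^n)\to1$ and $\rho(K_1^n)\to1$. After translations and along a subsequence,
$K_1^n$ converges to the closed unit disc in the Hausdorff metric. The length of $\Gamma_1^n$
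tends to $2\pi$. All the other curves in (\ref{jordan}) thus have total length tending to zero,
and so does the total area they enclose.

Parameterized with constant speed, a subsequence of the $\Gamma_1^n$ converges uniformly to a
closed curve of length at most $2\pi$, whose convex hull is the unit disc. This curve passes
through every point of the unit circle, hence it runs exactly once around the circle. By the
stability of winding numbers, each compact subset of $B_1$ lies in ${\rm int}\,\Gamma_1^n$ for
$n$ large. By (\ref{jordan}), $\liminf|E^n|\ge\pi$, against $\rho(E^n)\le1-\delta$. \qed

\section{A reflection argument}
\label{s:5}

Reflection across lines which miss the initial data is a classical tool for spreading fronts
\cite{J}. No comparison principle is available here, so we use instead the corresponding
rearrangement, known as polarization \cite{BS}.

\begin{lemma}\label{l:refl}
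Let $\Omega$ be a strategy on $[0,T]$ starting from $\Omega_0\subseteq B_R$. There is a strategy
$\Omega^*$ starting from $\Omega_0$ such that, for all $t$,
\bel{star}
\Omega^*(t)\subseteq B_{R+t}\,,\qquad\qquad|\Omega^*(t)|\le|\Omega(t)| .
\eeq
Moreover, whenever $E=\Omega^*(t)$ has $\rho(E)\ge5R$, it is the region bounded by a Lipschitz
Jordan curve, and
\bel{9R}
p(E)^2-\rho(E)^2~\le~9R^2 .
\eeq
\end{lemma}

\pf {\bf 1.} By Lemma~\ref{l:basic}, the strategies which start from $\Omega_0$ and satisfy
(\ref{star}) form a nonempty compact subset of ${\bf L}^1$. Let $\Omega^*$ minimize
$\int\!\!\int_{\Omega^*}|x|^2\,dx\,dt$ among them.

Let $H\supset B_R$ be a half plane, and call $\sigma$ the reflection across $\partial H$. Define
$\Omega^H$ as $\Omega^*\cup\sigma\Omega^*$ for $x\in H$, and as $\Omega^*\cap\sigma\Omega^*$ for
$x\notin H$. By Lemma~\ref{l:basic}(iii), in any time interval $\Omega^H$ needs no more effort
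than $\Omega^*$ away from the plane $]0,T[\,\times\partial H$. On this plane the density of the
effort is the absolute difference of the two traces of the characteristic function. It does not
change, because the traces are replaced by their maximum and minimum. Hence $\Omega^H$ is a
strategy. It starts from $\Omega_0\subset H$, it is contained in $B_{R+t}$, and its sections have
the same areas as those of $\Omega^*$. Since $|x|<|\sigma x|$ in the interior of $H$, minimality
gives $\Omega^H=\Omega^*$. By left continuity, the sections coincide at every time.

\step2 Identify $E=\Omega^*(t)$ with its set of points of density one. Taking for $\partial H$ the
perpendicular bisector of two points $x,y$, we obtain
\bel{mono}
y\in E,\quad|y|^2-|x|^2\ge2R\,|y-x|\qquad\Longrightarrow\qquad x\in E .
\eeq
Let $\rho=\rho(E)\ge5R$. The inequality in (\ref{mono}) holds if $|x|\le|y|-2R$, hence
$B_{\rho-2R}\subseteq E$. It also holds if $|y|\ge2R$ and $x$ lies on the segment from $0$ to $y$.
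Hence $E$ is star shaped, with radial function $f(\vartheta)\ge\rho-2R\ge3\rho/5\geq 3R$.

Let $x,y$ lie on the polar graph of $f$, at angles $\vartheta_1,\vartheta_2$ and with radii
$f_1\le f_2$. Then $|y|^2-|x|^2\le2R|y-x|$, for otherwise (\ref{mono}) would fail for the points
$(1-\eta)y$ and $(1+\eta)x$, with $\eta>0$ small. Therefore
$$(f_2-f_1)(f_1+f_2)~\le~2R\,\bigl(f_2-f_1+f_1|\vartheta_2-\vartheta_1|\bigr),$$
and $f$ is Lipschitz with $|f'|\le2R$. By the Cauchy--Schwarz inequality,
$\int f\,d\vartheta\le2\pi\rho$. Thus
$$p(E)~\le~\frac1{2\pi}\int_0^{2\pi}\Big(f+\frac{(f')^2}{2f}\Big)d\vartheta
~\le~\rho+\frac{4R^2}{\rho}\,,$$
which implies (\ref{9R}). \qed

\section{Optimal sets at large times}
\label{s:6}

\begin{theorem}\label{t:main}
There is an absolute constant $C_0$ such that the following holds. Let $M>0$, let
$\Omega_0\subseteq B_R$ be measurable, and let $\Omega$ be any solution of {\bf (OP)},
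{\bf (TP)} or {\bf (MTP)}, defined on $[0,T]$. Set
$$T_*~=~R_M\,e^{C_0(1+R/R_M)} .$$
Then $\Omega(t)$ is a disc, possibly empty, for every $t\in[T_*,T]$. Its radius solves
(\ref{disc}) until it vanishes, and is zero afterwards.

If $|\Omega(t)|\le4\pi R_M^2$ for all $t$, and in particular if $\Omega$ solves {\bf (MTP)}, the same
conclusion holds with $T_*=C_0R_M$.
\end{theorem}

\pf We take $M=2\pi$ and assume $T\ge T_*$. Replacing $R$ by $1+R$, we can assume $R\ge1$ and
seek a bound of the form $e^{CR}$. The strategy $\Omega^*$ in Lemma~\ref{l:refl} is also optimal.
By Lemma~\ref{l:stay}(ii), it suffices to find one time $\tau<T_*$ at which $\Omega^*(\tau)$ is a
disc. From now on we write $\Omega$ in place of $\Omega^*$. Steps 1--2 deal with sets near the
critical disc, Step 3 with sets that can be quickly eradicated, and Steps 4--5 with spreading sets.

\step1 Let $\delta_1>0$ be a small absolute constant. Fix $0<t_0\le T-3$ with
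$|\rho(t_0)-1|\le\delta_1$, so that $\rho>0$ on $[t_0,t_0+3]$. Set
$$t_1=t_0+2,\qquad d(t)=p(t)-\rho(t),\qquad g(t)=\ell\bigl([t,t_1[\bigr).$$
We claim that, if $t\in[t_0,t_0+1]$ satisfies $|\rho(t)-1|\le\delta_1$ and $0<d(t)\le\delta_1$, then
\bel{g54}
g(t)~\le~C\,d(t)^{5/4} .
\eeq
Write $\rho,p,d$ for the values at time $t$, and apply (\ref{jordan}) to $\Omega(t)$. Let $2\pi p_i$
be the length of $\Gamma_i$, let $\Gamma_1$ be the longest of these curves, and call $D$ the closed
region it bounds. From $\rho^2\le\sum p_i^2\le p_1p$ we get $p-p_1\le2d$. All the other curves thus
have total length at most $4\pi d$, and enclose a total area at most $4\pi d^2$. Hence
$$|\rho(D)^2-\rho^2|\le4d^2,\qquad\qquad p(D)^2-\rho(D)^2\le3d .$$
By Lemma~\ref{l:round}, $D$ is $h$-round with $h=\sqrt{3d}$.

We build a competitor $\widetilde\Omega$ which coincides with $\Omega$ up to time $t$. For a time
$4d^2$ we let $D$ expand freely, and remove $\bigcup_{i\ge2}{\rm int}\,\Gamma_i$ by
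Lemma~\ref{l:sweep} with $m=\pi$. During this phase $\tilde\rho=\rho+O(d^2)$. We then apply
Proposition~\ref{p:round} to the $h$-round set $D_{4d^2}$. Before time $t+1$ this produces a disc,
and the right hand side of (\ref{tloss}) has integral at most $Ch^{5/2}$. Let $r$ solve (\ref{ode})
with $r(t)=\rho(t)$. For $\delta_1$ small, $|r-1|\le1/20$ on $[t,t+3]$, and Gronwall's lemma gives
$$r~\le~\tilde\rho~\le~r+L\quad\hbox{on }[t,t+3],\qquad\qquad L\doteq C\,d^{5/4} .$$
On the other hand, by (\ref{gap}) the optimal strategy satisfies $\rho\ge r$ after time $t$, and
$\rho(t_1)\ge r(t_1)+g(t)$. For {\bf (TP)} and {\bf (MTP)}, Lemma~\ref{l:stay}(i) yields $g(t)\le L$.

For {\bf (OP)}, suppose $g(t)>L$. On $[t,t_1]$ the area of the competitor exceeds $A$ by at most
$CL$. By (\ref{gap}), it does not exceed $A$ on $[t_1,T]$, and it is at most $A-(g(t)-L)$ on
$[t_1,t_1+1]$. Optimality gives $g(t)-L\le CL$. This proves (\ref{g54}).

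\step2 We deduce that, for a small absolute constant $\delta>0$, if
\bel{near}
\rho(t_0)\ge1-\delta,\qquad p(t_0)\le1+\delta,\qquad 0<t_0\le T-3,
\eeq
then $\Omega(\tau)$ is a disc for some $\tau\in[t_0,t_0+2]$.

Suppose not, so that $d>0$ on this interval. By (\ref{g54}), $g(t_0)\le C(2\delta)^{5/4}$.
Gronwall's lemma then gives $|\rho-1|\le C\delta\le\delta_1$ on $[t_0,t_0+1]$. At times where
$d(t)>\delta_1\ge2\delta$, the bound (\ref{g54}) follows from $g(t)\le g(t_0)$. Hence it holds on all
of $[t_0,t_0+1]$, and (\ref{loss}) yields
$$dg~\le~-c\,g^{4/5}\,dt .$$
For $\delta$ small this forces $g(t_0+1)=0$. Then $d=0$ a.e.\ on $[t_0+1,t_0+2]$, a contradiction.

\step3 Next, assume that $\Omega(t_0)$ can be eradicated within time $K$, and that
$T>t_0+C(1+K)$ with $C$ large. This is impossible for {\bf (TP)} and {\bf (MTP)}. For {\bf (OP)}
we show that $\Omega(\tau)$ is empty for some $\tau\le t_0+C(1+K)$.

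Set $W(t)=\int_t^TA$. An eradicating strategy has area less than $\pi$, so $W(t_0)\le\pi K$ by
optimality. Let $t\in[t_0+1,T-1]$ be such that $0<A(t)\le\bar A$, a small absolute constant. By
Lemma~\ref{l:basic}(i), on the interval $[t-10A(t),\,t]$ the area is at most $64A(t)$, and the
average of $p-1$ is at most $1/(20\pi)<1/50$. Hence Lemma~\ref{l:small} applies at some time $t'$ in
this interval. By optimality, $W(t)\le W(t')\le CA(t)^2$. As long as $A>0$ we thus have
$$-\dot W~=~A~\ge~\min\bigl\{\bar A,~c\sqrt W\bigr\},$$
and this cannot last longer than a time $C(1+K)$.

\step4 Now assume that $\rho(K_0)>2$, for an absolute constant $K_0$ to be chosen in Step 6. This
excludes {\bf (MTP)}. The cost is $\int A\,d\omega$, where $\omega=c_1dt+c_2\delta_T$ for
{\bf (OP)} and $\omega$ is the Dirac mass $\delta_T$ for {\bf (TP)}. For $t\ge K_0$ we have
$2+(t-K_0)/2\le\rho(t)\le R+t$. With large absolute constants $C_1,C_2$, we now set
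$$t_0=K_0+C_1R^2,\qquad\qquad t_1=t_0\,e^{C_2R} .$$
Since $C_1Rt_1\le e^{CR}$, we can assume $T\ge C_1Rt_1$. We shall find a disc at some time in
$[t_0,t_1]$.

Suppose there is none. On $[t_0,t_1]$ define $h=\sqrt{p^2-\rho^2}>0$. By Lemmas~\ref{l:refl}
and~\ref{l:round}, $\Omega(t)$ is $h(t)$-round and $h\le3R\le\ve_0\rho$. Moreover,
$p-\rho\le h^2/(2\rho)\le1$. The function $\theta(\rho)\doteq\rho+\ln(\rho-1)$ increases with
unit speed along solutions $r>1$ of (\ref{ode}). We now measure the loss by
$$\vp(t)\doteq\theta(\rho(t))-t,\qquad\qquad g(t)\doteq\vp(t_1)-\vp(t).$$
By (\ref{loss}), $\vp$ is nondecreasing on $[t_0,T]$, and on $[t_0,t_1]$
\bel{dg}
-dg~\ge~\frac{p-\rho}{\rho-1}\,dt~=~\frac{h^2\,dt}{(p+\rho)(\rho-1)}~\ge~\frac{h^2}{2\rho^2}\,dt .
\eeq

Fix $t\in[t_0,t_1[\,$, and write $\rho,h$ for the values at this time. From time $t$ on, consider the
competitor of Proposition~\ref{p:round}. It satisfies
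$\tilde\rho(t+s)-1\ge(1-1/\rho)(\rho+s)$. By (\ref{tloss}), the corresponding function
$\tilde\vp$ has derivative at most $\alpha^2h^2/\bigl(2(\tilde\rho-1)^2\bigr)$. Therefore
$\tilde\vp\le\vp(t)+L$ at all later times, where
\bel{L}
L~\doteq~\Big(1-\frac1\rho\Big)^{-2}\frac{h^2}{2\rho}\,\psi,\qquad\quad
\psi~\doteq~\int_0^\infty\frac{\rho\,\alpha(s)^2}{(\rho+s)^2}\,ds
~\le~\min\Big\{1-\frac c{1+h}\,,~C\sqrt h\Big\}.
\eeq
The two bounds on $\psi$ come from parts (ii) and (iii) of the proposition. The second one is
trivial when $h>\ve_0$.

We claim that
\bel{gL}
g(t)~\le~\frac{T}{T-t_1}\,L .
\eeq
The area at time $s$ is $G(s,\vp(s))$, with $G(s,y)=\pi\,[\theta^{-1}(s+y)]^2$. The derivative
$G_y=2\pi\,[\theta^{-1}(s+y)-1]$ is positive and increasing in both variables. Setting
$\kappa(s)=G_y(s,\vp(t)+L)$, convexity in $y$ gives
$$A(s)-|\widetilde\Omega(s)|~\ge~\kappa(s)\,\bigl(\vp(s)-\vp(t)-L\bigr)\qquad\hbox{for }s>t .$$
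If $g(t)>L$, the right hand side is at least $-\kappa(t_1)L$ for $s<t_1$, and at least
$\kappa(t_1)(g(t)-L)$ for $s\ge t_1$. By optimality,
$$\bigl(g(t)-L\bigr)\,\omega([t_1,T])~\le~L\,\omega(]t,t_1[)~\le~L\,\frac{t_1}{T-t_1}\,\omega([t_1,T]).$$
This proves (\ref{gL}).

\step5 If $C_1$ is large, (\ref{L})--(\ref{gL}) give $g\le1$. The shifted time
$z(t)\doteq t+\vp(t_1)=\theta(\rho(t))+g(t)$ thus satisfies $\rho\le z\le\rho+\ln\rho+1$. Since
$\rho\ge C_1R^2/2$ and $T\ge C_1Rt_1$, we have
$$\frac z\rho\,\Big(1-\frac1\rho\Big)^{-2}\frac T{T-t_1}~\le~1+\frac{C}{\sqrt{C_1}\,R}\,.$$
Recall that $1+h\le4R$. Fixing $C_1$ large and decreasing $c$, the function $u\doteq zg$ therefore
satisfies
\bel{u}
u~\le~\frac{h^2}2\Big(1-\frac c{1+h}\Big),\qquad\qquad u~\le~C\,h^{5/2} .
\eeq
By (\ref{dg}) and (\ref{u}),
$$du~=~g\,dt+z\,dg~\le~\Big(u-\frac{h^2}2\Big)\frac{dt}z~\le~-\frac{c\,h^2}{1+h}\,\frac{dt}z
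~\le~-c\,\min\bigl\{u^{1/2},u^{4/5}\bigr\}\,\frac{dt}z\,.$$
Here $u>0$ on $[t_0,t_1[\,$, because $h>0$, and $u(t_0)\le9R^2/2$. Integrating, we obtain
$$\ln\frac{z(t_1)}{z(t_0)}~\le~C\int_0^{9R^2/2}\frac{du}{\min\{u^{1/2},u^{4/5}\}}~\le~CR,$$
with $C$ independent of $C_2$. But $z(t_0)\le2(R+t_0)+1\le5t_0$, while $z(t_1)\ge t_1-t_0$. For $C_2$
large this is a contradiction.

\step6 Let $\delta$ be as in Step 2, let $\ve\le\delta$ and $K$ be given by
Proposition~\ref{p:dich}, and set $K_0=2/\ve$. If $\rho(K_0)>2$, Steps 4--5 give a disc before time
$e^{CR}$.

If $\rho(K_0)\le2$, then $\int_0^{K_0}(p-1)\,dt\le2$ by Lemma~\ref{l:basic}(i). Hence
$p(t_0)\le1+\ve$ for some $0<t_0<K_0$. Either (\ref{near}) holds, or $\Omega(t_0)$ can be eradicated
within time $K$. By Step 2 or Step 3, we find a disc at a time bounded by an absolute constant. Under
the additional assumption $|\Omega(t)|\le4\pi$ only the case $\rho(K_0)\le2$ can occur. Both statements
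of the theorem follow. \qed

\section{Eradication, containment, or spreading}
\label{s:7}

Call $A_{\min}(t)$ the least area which can be achieved at time $t$, starting from $\Omega_0$. The
outcome of the invasion is determined by one value of this function.

\begin{theorem}\label{t:tri}
Let $\Omega_0$ be a bounded measurable set, let $M>0$, and set $T_0=C_0R_M$.
\begin{itemize}
\item[(i)] If $A_{\min}(T_0)<\pi R_M^2$, then $\Omega_0$ can be eradicated.
\item[(ii)] If $A_{\min}(T_0)=\pi R_M^2$, then $\Omega_0$ cannot be eradicated, but there are
strategies on $[0,\infty[$ with bounded area. For each of them, $\Omega(t)$ is a disc of radius
$R_M$ at every time $t\ge T_0$.
\item[(iii)] If $A_{\min}(T_0)>\pi R_M^2$, the area tends to infinity under every strategy.
Moreover, for some constant $\zeta=\zeta(\Omega_0,M)$,
\bel{growth}
\sqrt{A_{\min}(t)/\pi}~=~t-R_M\ln t+\zeta+o(1)\qquad\hbox{as }t\to\infty .
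\eeq
\end{itemize}
In each case a single strategy achieves $A_{\min}(t)$ simultaneously for all $t\ge T_*$. Here
$T_*=T_0$ in cases (i) and (ii), while in case (iii) $T_*$ is the exponential bound of
Theorem~\ref{t:main}.
\end{theorem}

\pf Take $M=2\pi$. In cases (i) and (ii), by (\ref{gap}) a strategy achieving $A_{\min}(T_0)$ has
$\rho\le1$ on $[0,T_0]$. Either it is empty at time $T_0$, or it solves {\bf (TP)} and is a disc at that
time by Theorem~\ref{t:main}. In case (iii), (\ref{gap}) shows that every strategy has
$\rho\to\infty$, and a strategy achieving $A_{\min}(T_*)$ is a disc at time $T_*$.

In all cases we continue with concentric discs. By (\ref{gap}), the resulting strategy achieves
$A_{\min}(t)$ at all later times. Its radius vanishes in finite time in case (i), and equals $1$ in case
(ii). In case (iii), the quantity $r+\ln(r-1)-t$ is constant, which gives (\ref{growth}).

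Finally, in case (ii) let $\Omega$ be any strategy with bounded area. Then $\rho\le1$ at all times. Hence
$\Omega$ solves {\bf (TP)} for every $T\ge T_0$, and $\Omega(T)$ is a unit disc by
Theorem~\ref{t:main}. \qed

\begin{corollary}\label{c:log}
Let $\Omega_0$ be bounded and measurable, with positive area, and let $M_*$ be the infimum of the
efforts which eradicate it. Then case (i) of Theorem~\ref{t:tri} occurs for $M>M_*$, case (iii) for
$M<M_*$, and one of the cases (i), (ii) for $M=M_*$. For $M>M_*$, the minimum eradication time satisfies
\bel{log}
T_{\min}(M)~\le~R_M\Big(C_0+\ln\frac M{M-M_*}\Big).
\eeq
\end{corollary}

\pf Comparison with discs gives $0<M_*<\infty$. If case (ii) occurs for some effort, any larger effort
eradicates the resulting disc. This proves the statements for $M\ne M_*$. Eradicating strategies with
efforts $M_n\downarrow M_*$ have area less than $\pi R_{M_n}^2$ at all times. By
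Lemma~\ref{l:basic}(iv), case (iii) cannot occur for $M=M_*$.

Let $M_*<M'<M$. With effort $M'$, at time $C_0R_{M'}$ we reach a disc of radius $r<R_{M'}$. By
(\ref{disc}), the effort $M$ removes this disc in time
$$R_M\ln\frac{R_M}{R_M-r}-r~\le~R_M\ln\frac M{M-M'}\,.$$
Letting $M'\downarrow M_*$ we obtain (\ref{log}). \qed

If $\Omega_0$ is a disc, the same formula gives $T_{\min}(M)=R_M\ln\frac M{M-M_*}-R_{M_*}$. Hence
(\ref{log}) is sharp, apart from the value of $C_0$.

\section{Two examples}
\label{s:8}

In both examples $M=2\pi$, the set $\Omega_0$ is compact, and $\Omega$ solves {\bf (OP)}. Since $c_1>0$,
Lemma~\ref{l:basic}(iii) implies that $\Omega(t)\subseteq(\Omega_0)_t$ at all times.

\begin{example}{\rm
The time $T_*$ must grow exponentially with $R$. For $w\ge1$, let
$$\Omega_0=[-\pi w,\pi w]\times[-w,w]~\subset~B_{4w}\,,$$
so that $\rho(0)=2w$. By (\ref{loss}),
$$\rho(t)+\ln(\rho(t)-1)~\ge~2w+\ln(2w-1)+t .$$
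If $\Omega(t)$ is a disc, it lies in the strip $|x_2|\le w+t$, hence $\rho(t)\le w+t$. The two
inequalities imply $t\ge e^w$. No optimal strategy is a disc before time $e^{R/4}$, where $R=4w$.}
\end{example}

\begin{remark}{\rm
The first statement of Theorem~\ref{t:main} is special to the plane. In $\R^n$, with $M$ equal to the
area of the unit sphere, the radius of the ball with the same volume as $\Omega(t)$ satisfies
$\dot\rho\ge1-\rho^{1-n}$. For $n\ge3$ and $\rho(0)\ge2$ this gives $\rho(t)\ge\rho(0)+t-1$. If
$\Omega_0$ is a box whose smallest half side is less than $\rho(0)-1$, an optimal strategy for
{\bf (OP)} is therefore never a ball.}
\end{remark}

\begin{example}{\rm
The maximum curvature rule, Conjecture~8.1 in \cite{BCS}, does not hold for general initial sets. Let
$\Sigma(\lambda,w)$ be the closed $w$-neighborhood of a horizontal segment of length $\lambda$ centered at
the origin. Set
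$$\ve=\frac1{32}\,,\qquad\lambda_0=\pi\ln16,\qquad w(t)=\ve+t,\qquad t_1=\frac12-\ve .$$
Let $\Omega_0$ consist of $\Sigma(\lambda_0,\ve)$ and of four closed discs of radius $2\ve$, all at mutual
distances at least $10$. Take $T\ge3$.

\step1 This set can be eradicated before time $2$. By Lemma~\ref{l:sweep} with $m=\pi$, the four discs are
removed in time $\ve/2$, while the remaining component expands freely. We then follow
$\Sigma(\lambda(t),w(t))$, with $\dot\lambda=-\pi/w$. The outward speed is at most $1$, and the effort is
$-2w\dot\lambda=2\pi$. The length $\lambda$ vanishes when $w=3/4$, and the resulting disc is removed in a
further time $\ln4-3/4$. The cost of this strategy is less than $2\pi c_1$.

An optimal strategy thus has $|\Omega(t_1)|<\pi$, for otherwise its area would remain at least $\pi$ on
$[t_1,T]$. Left alone, the four discs would have total area $4\pi(1/2+\ve)^2>\pi$ at time $t_1$. Hence
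every optimal strategy cuts into one of them before time $t_1$.

\step2 On the other hand, let $A^\sharp(t)$ be the area of the part of $\Omega(t)$ contained in
$\Sigma(\lambda_0,w(t))$. By the divergence theorem, applied to the field $(0,x_2)$, this part has
perimeter at least $A^\sharp/w$. Hence $dA^\sharp\ge(A^\sharp/w-2\pi)\,dt$, and
$$\frac{A^\sharp(t)}{w(t)}~>~2\lambda_0-2\pi\ln\frac{w(t)}\ve~\ge~0\qquad\hbox{for }t\le t_1 .$$
This part is therefore nonempty throughout $[0,t_1]$.

\step3 Assume now that, up to time $t_1$, the motion has the regularity under which the rule is formulated
in \cite{BCS}: the boundary is of class ${\cal C}^1$ in space and time, and piecewise ${\cal C}^2$. Inside a
disc which is cut, consider the concentric disc of radius $r(t)=(1-\eta)(2\ve+t)$. For $\eta>0$ small, one
has $r>w$ on $[0,t_1]$, and by Step 1 there is a first time $t\le t_1$ when this disc touches
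$\partial\Omega(t)$. At the contact point the outward speed is at most $1-\eta$, so the control is active,
while the one-sided curvatures are at most $1/r(t)$.

At the same time, the part considered in Step 2 lies in a strip of half width $w(t)$. It can be touched from
the outside by a half circle of any radius between $w(t)$ and $r(t)$. Its boundary thus has points with
curvature larger than $1/r(t)$. We conclude that no optimal strategy is a regular motion in which the control
acts only where the curvature is maximum.}
\end{example}

\end{document}
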